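# No Simultaneous Internal Regret with Arbitrary Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Internal regret on a continuous action space, as defined by Sharma (2024), measures the gain from moving the learner's probability mass from one small ball to another of the same size. We ask what happens when any number of disjoint moves of this kind may be made at once. We show that the minimax value of this *simultaneous* internal regret is $\Theta(T/\log T)$ for arbitrary bounded measurable losses. No Lipschitz, dispersion or dimension assumption is needed, although external regret is linear in this generality. More generally, against all deviations that compress volume by a factor of at most $M\ge2$, we determine the minimax regret up to universal constants: it is $T\min\{1,\log(1+\log M)/\log T\}$. Thus the number of actions in the known swap regret bounds for large action spaces can be replaced by the compression factor of the deviation. Under bandit feedback, simultaneous internal regret is linear. We give applications to correlated equilibria in discontinuous games and to hyperparameter tuning on worst-case instances.

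## Introduction

An online learner repeatedly picks a distribution over an action space $\mathcal C$, and an adversary answers with a loss function. When $\mathcal C$ is a continuum, the usual benchmarks are out of reach unless the losses are regular. An adversary who keeps halving the set of good actions forces linear external regret, and hence linear swap regret, with piecewise constant losses. Guarantees for these benchmarks therefore rest on an assumption such as Lipschitz continuity, dispersion or finite Littlestone dimension.

Sharma (2024) studies internal regret on a continuum under the first two assumptions. The modification considered there empties one ball and spreads its mass over another ball of the same radius. A single such swap gains little against any learner with a moderate density, since a small ball carries little mass. It is natural to allow many disjoint swaps at once, of any sizes and chosen in hindsight. We call the resulting quantity *simultaneous internal regret*. For finitely many experts it is the largest weight of a matching in the matrix of pairwise regrets, whereas internal regret is the largest entry and swap regret is the sum of the row maxima.

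Can simultaneous internal regret be made sublinear, and what must be assumed about the losses? The swaps can reach any action, at any spatial resolution, so one might expect the same obstruction as for swap regret. We show that nothing beyond boundedness and measurability needs to be assumed. The reason is that each source and its target have *equal volume*.

### Related Work

**Internal and swap regret.** With $N$ experts, internal regret $O(\sqrt{T\log N})$ and swap regret $O(\sqrt{NT\log N})$ are achievable (Cesa-Bianchi and Lugosi 2003; Blum and Mansour 2007). Our notions are instances of $\Phi$-regret (Greenwald and Jafari 2003). Lu, Sun, and Zhang (2025) and Hait et al. (2025) give better bounds for maps that are close to the identity or to a constant. For a perfect matching their bounds are still at least of order $\sqrt{NT}$. On infinite spaces, Stoltz and Lugosi (2007) treat continuous payoffs, and Bowling and Zinkevich (2012) treat swaps along the edges of a fixed graph of bounded degree. We assume neither continuity nor a graph.

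**Large action spaces.** The closest results are those of Dagan et al. (2024) and Peng and Rubinstein (2024). They obtain swap regret $\epsilon T$ once $T\ge(\log N/\epsilon)^{O(1/\epsilon)}$, and Dagan et al. extend this to every class that admits no external regret. That hypothesis fails in our setting. We borrow their idea of averaging over time scales so that the regrets telescope. Fishelson et al. (2025) combine the same idea with Bregman divergences for calibration. Both 2024 papers also prove lower bounds of order $T/\mathrm{polylog}\,T$ for large $N$. Our adversary follows theirs in traversing a tree and hiding which actions at a node will remain good.

**Smoothed benchmarks.** Quantile regret (Chaudhuri, Freund, and Hsu 2009; Negrea et al. 2021) and smooth equilibria (Daskalakis et al. 2024) avoid dependence on $N$ by requiring the comparator to be spread out. Our condition is weaker, since a deviation may be deterministic and may move all of the learner's mass into an arbitrarily small set, provided that it came from a comparably small set.

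### Summary of Results

Say that a deviation has *congestion* at most $M$ if it compresses volume by a factor of at most $M$. Simultaneous swaps have congestion at most 2.

- On every probability space, a deterministic algorithm has regret $O(T\log(1+\log M)/\log T)$ against all deviations of congestion at most $M$, for all measurable losses in $[0,1]$ (Theorem 5). This is our main result. In particular, simultaneous internal regret is $O(T/\log T)$. To our knowledge, no sublinear bound independent of the number of actions was known.
- Both bounds are optimal up to universal constants, even for piecewise constant losses on an interval and an oblivious adversary (Theorem 6).
- With bandit feedback, simultaneous internal regret is $\Omega(T)$, even if the loss function never changes (Theorem 7).
- In every bounded measurable game, uncoupled dynamics reach an $\epsilon$-correlated equilibrium with respect to these deviations in $(1+\log M)^{O(1/\epsilon)}$ rounds (Theorem 8).

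## Notation and Terminology

The action space is a probability space $(\mathcal C,\mu)$, for example a cube with its volume or $[N]=\{1,\dots,N\}$ with the uniform measure. In round $t\in[T]$, where $T\ge2$, the learner chooses a distribution $p_t$ and then observes a measurable loss $l_t:\mathcal C\to[0,1]$. As in Sharma (2024), the learner is charged its expected loss under $p_t$. We identify a density with respect to $\mu$ with the measure it defines. We write $\mathrm{KL}$ for relative entropy and $\mathbf I[\cdot]$ for an indicator.

A *deviation* is a Markov kernel $F$ on $\mathcal C$, which replaces the action $x$ by a draw from $F(x,\cdot)$. Write $Ff(x)=\int f(y)F(x,dy)$. The regret against $F$ is
$$R_T(F)=\sum_{t=1}^T\int(l_t-Fl_t)\,dp_t .$$

**Definition 1.** *A simultaneous swap is given by finitely many pairwise disjoint sets $A_1,A_1',\dots,A_k,A_k'$, where $k\ge0$ and $\mu(A_i)=\mu(A_i')>0$. It replaces $x\in A_i$ by a draw from $\mu(\cdot\mid A_i')$ and fixes all other actions. The simultaneous internal regret $R_T^{\rm sim}$ is the supremum of $R_T(F)$ over these deviations.*

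Sharma's definition uses one pair of balls, divides the gain by the radius, and lets the radius tend to zero. We add the gains of disjoint pairs instead, so no normalization is needed.

**Definition 2.** *A deviation $F$ has congestion at most $M$ if $\int Ff\,d\mu\le M\int f\,d\mu$ for all measurable $f\ge0$. We write $R_T^M$ for the supremum of $R_T(F)$ over these deviations.*

For a map, the condition reads $\mu(F^{-1}(A))\le M\mu(A)$. Here are three examples.

- A simultaneous swap has congestion at most 2, so $R_T^{\rm sim}\le R_T^2$.
- On $[N]$, the congestion of a map is the size of its largest preimage. Hence $R_T^N$ is swap regret.
- On a cube in $\mathbb R^d$, a measurable map satisfying $\|F(x)-F(y)\|\ge\|x-y\|/L$ on each of $k$ pieces has congestion at most $kL^d$.

For $M=1$, playing $\mu$ gives zero regret. We assume $M\ge2$ throughout.

## A Potential Function Analysis

The loss of the best action is not a useful potential here, since that action may be impossible to find. We use a soft minimum, evaluated on every dyadic time interval.

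Fix a power of two $n$, a number $\eta>0$, and measurable functions $f_1,\dots,f_n:\mathcal C\to[0,1]$. For $E\subseteq[n]$ put $z_E=\eta\sum_{\tau\in E}f_\tau$. A *dyadic interval* is a subset of $[n]$ of the form $\{i2^j+1,\dots,(i+1)2^j\}$. For a dyadic interval $J$ define
$$\Phi(J)=-|J|\ln\int e^{-z_J/|J|}\,d\mu,\qquad g_J=\exp\frac{\Phi(J)-z_J}{|J|}.$$
Then $0\le\Phi(J)\le\eta|J|$, and $g_J$ is a probability density with values in $[e^{-\eta},e^\eta]$. At every point of $\mathcal C$,
$$z_J=\Phi(J)-|J|\ln g_J. \tag{1}$$
Suppose that a dyadic interval $I$ is partitioned into dyadic intervals $J_i$. Integrating $z_I=\sum_i z_{J_i}$ against $g_I$ gives
$$\Phi(I)-\sum_i\Phi(J_i)=\sum_i|J_i|\,\mathrm{KL}(g_I\|g_{J_i})\ge0. \tag{2}$$

If $J$ has halves $J^-$ and $J^+$, set
$$\gamma(J)=\Phi(J)-\Phi(J^-)-\Phi(J^+),\qquad H(J)=\gamma(J)+\max\{H(J^-),H(J^+)\}.$$
Set $\gamma=H=0$ on singletons. By (2) we have $\gamma\ge0$, so $H(J)$ is the largest sum of $\gamma$ along a chain descending from $J$. By telescoping, $\sum_J\gamma(J)\le\eta n$.

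Our algorithm will stop playing different actions at different times, so we need a version of (1) for all prefixes of $J$. If $E$ is a prefix or suffix of $J$, let $\Lambda(E)$ be the sum of $\Phi(K)$ over the maximal dyadic intervals $K\subseteq E$, with $\Lambda(\emptyset)=0$. Define also
$$\bar g_J=\frac12\sum_{K\subseteq J\text{ dyadic}}\Big(\frac{|K|}{|J|}\Big)^2g_K .$$
There are $2^j$ terms with $|K|=2^{-j}|J|$, so $\int\bar g_J\,d\mu\le1$.

**Lemma 1.** *Let $E$ be a prefix of a dyadic interval $J$, possibly empty or all of $J$, and let $E'=J\setminus E$. At every point of $\mathcal C$,*
$$z_E\ge\Lambda(E)-|E|\ln\bar g_J-5|J|, \tag{3}$$
$$z_E\le\Lambda(E)+|E'|\ln\bar g_J-|J|\ln g_J+H(J)+5|J|. \tag{4}$$

*Proof.* If $K\subseteq J$ is dyadic and $|K|=2^{-j}|J|$, then $\ln g_K\le\ln\bar g_J+(2j+1)\ln2$. The maximal dyadic intervals in $E$ have distinct lengths. Summing (1) over them gives (3), because $\sum_{j\ge0}(2j+1)2^{-j}\ln2=6\ln2<5$. The same argument proves (3) for the suffix $E'$.

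The dyadic subintervals of $J$ that meet both $E$ and $E'$, if there are any, form a chain descending from $J$. Splitting each of them in half leaves exactly the maximal dyadic intervals of $E$ and of $E'$. Hence
$$\Phi(J)-\Lambda(E)-\Lambda(E')\le H(J).$$
Now write $z_E=z_J-z_{E'}$, and apply (1) to $J$ and (3) to $E'$. This gives (4). □

For a parameter $B>0$, call a dyadic interval $J$ *heavy* if $H(J)>B|J|$. The next lemma is a packing estimate of Carleson type.

**Lemma 2.** *The lengths of all heavy intervals, over all scales, sum to at most $2\eta n/B$.*

*Proof.* Link each non-singleton dyadic interval to one of its halves with the larger value of $H$. The links partition the dyadic intervals into chains. For a chain $P$, let $\gamma(P)=\sum_{K\in P}\gamma(K)$. Every $J\in P$ has $H(J)\le\gamma(P)$. The lengths of the heavy members of $P$ are therefore distinct powers of two below $\gamma(P)/B$, and they sum to at most $2\gamma(P)/B$. Finally, $\sum_P\gamma(P)\le\eta n$. □

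## No Simultaneous Internal Regret on a Continuum

We first solve an easier problem in which the learner may withhold part of its probability mass. We then remove this freedom at the cost of a constant factor.

### Learning with Abstention

At step $\tau\in[n]$, an abstaining learner outputs a function $a_\tau\ge0$ of mass $|a_\tau|=\int a_\tau\,d\mu\le1$, and then sees $f_\tau$. Its regret against $F$ is $\sum_\tau\int a_\tau(f_\tau-Ff_\tau)\,d\mu$. We want small regret with total mass at least $n/4$.

The known multiscale algorithms separate consecutive time scales by a factor polynomial in $1/\epsilon$, where $\epsilon$ is the average regret. To reach $T/\log T$, that factor must be constant when $M$ is constant. The main idea is to watch each action separately and *drop* it for the rest of a block as soon as its loss exceeds a budget. This resembles the phase rule of Borodin, Linial, and Saks (1992) for task systems. Between blocks we run weighted majority (Littlestone and Warmuth 1994), counting each drop as a mistake.

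---
**Algorithm 1: Multiscale Dropping$(n,B)$**

**Input:** powers of two $n\ge B\ge32$.

Set $D=\lfloor\log_Bn\rfloor$ and $\eta=BD/64$. At each step, output the average of the outputs of the threads $(k,s)$, where $0\le k<D$ and $s\in[B]$.

Thread $(k,s)$ divides $[n]$ into dyadic *epochs* of length $B^{k+1}$. It divides each epoch into *blocks* $J_1,\dots,J_B$ of length $B^k$, and does the following in each epoch.

1. Output $0$ during $J_1,\dots,J_s$. Then set $\pi=g_{J_s}$ and $w=\pi$.
2. For $i=s+1,\dots,B$:
   - Set $q_i=w/\int w\,d\mu$ and $S_i=\emptyset$.
   - At each step of $J_i$, output $q_i(x)\,\mathbf I[x\notin S_i]$. After seeing the loss, let $E$ be the elapsed prefix of $J_i$, and add to $S_i$ every $x$ with
   $$z_E(x)-\Lambda(E)+|E|\ln\pi(x)>3B|J_i|. \tag{5}$$
   - At the end of $J_i$, halve $w$ on $S_i$.

---

The test (5) uses only losses that have been observed. The algorithm is deterministic, and the next two lemmas hold for every sequence $f_1,\dots,f_n$.

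**Lemma 3.** *The regret of Algorithm 1 against any deviation of congestion at most $M$ is at most*
$$\frac nD\Big(258+\frac{64\ln M}{B}\Big).$$

*Proof.* Fix a thread $(k,s)$ and a block $J=J_i$ with $i>s$. The thread plays the action $x$ with density $q_i(x)$ on a nonempty prefix $E(x)$ of $J$, and not afterwards. Let $E$ be $E(x)$ without its last step. Then (5) fails for $x$ and $E$. For any action $y$, apply (3) at $y$ and bound the contribution of the last step by $\eta$. The terms $\Lambda(E)$ cancel, and we get
$$\begin{aligned}z_{E(x)}(x)-z_{E(x)}(y)&\le\eta+(3B+5)|J|+|E|\ln\frac{\bar g_J(y)}{\pi(x)}\\&\le\eta+|J|\Big(3B+5+\ln\Big(1+\frac{\bar g_J(y)}{\pi(x)}\Big)\Big).\end{aligned}$$

Draw $x\sim q_i$ and $y\sim F(x,\cdot)$. The expectation of the left side is $\eta$ times the thread's regret on $J$. Since $2^{-B}\pi\le w\le\pi$, we have $q_i\le2^B\pi$. The congestion bound then gives
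$$\mathbf E\,\frac{\bar g_J(y)}{\pi(x)}\le2^B\int F\bar g_J\,d\mu\le2^BM .$$
For $B\ge32$ we have $5+\ln(1+2^BM)\le B+\ln M$. By Jensen's inequality, the regret on $J$ is at most $1+|J|(4B+\ln M)/\eta$.

The thread has at most $n/B^k$ such blocks. Averaging over the threads bounds the regret by $2n/D+n(4B+\ln M)/\eta$. Substituting $\eta=BD/64$ completes the proof. □

**Lemma 4.** *The outputs of Algorithm 1 satisfy $\sum_{\tau=1}^n|a_\tau|\ge n/4$.*

*Proof.* Fix $k$ and an epoch $I$ with blocks $J_1,\dots,J_B$. Let $h$ be the number of heavy blocks, and put
$$\delta_i=\mathrm{KL}(g_I\|g_{J_i}),\qquad\bar\delta=\frac1B\sum_{i=1}^B\delta_i .$$

We first show that an action drawn from $g_I$ is rarely dropped. Fix $s$ and a block $J=J_i$ with $i>s$, and let $S_i$ denote the dropped set at the end of the block. Define
$$Y=\ln\frac{\pi+\bar g_J+g_J}{g_J}\ge0 .$$
By (4), for every prefix $E$ the left side of (5) is at most
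$$H(J)+5|J|+|E|\ln\frac{\pi}{g_J}+|E'|\ln\frac{\bar g_J}{g_J}\le H(J)+(5+Y)|J| .$$
If $J$ is not heavy, it follows that $Y>2B-5\ge B$ on $S_i$. Jensen's inequality gives
$$\int g_IY\,d\mu=\delta_i+\int g_I\ln\frac{\pi+\bar g_J+g_J}{g_I}\,d\mu\le\delta_i+\ln3 .$$
By Markov's inequality, $g_I(S_i)\le\mathbf I[J_i\text{ is heavy}]+(\delta_i+\ln3)/B$. Therefore
$$\sum_{i>s}g_I(S_i)\le h+\bar\delta+\ln3. \tag{6}$$

Next we transfer this bound to the distributions $q_i$. At the end of the epoch, $w=\pi\,2^{-\sum_{i>s}\mathbf I[\cdot\in S_i]}$ and $\int w\,d\mu=\prod_{i>s}(1-q_i(S_i)/2)$. Using Jensen's inequality once more,
$$-\frac12\sum_{i>s}q_i(S_i)\ge\ln\int w\,d\mu\ge\int g_I\ln\frac w{g_I}\,d\mu=-\delta_s-\ln2\sum_{i>s}g_I(S_i).$$
With (6) and $\ln2\cdot\ln3<1$, this yields
$$\sum_{i>s}q_i(S_i)\le2\delta_s+2h+2\bar\delta+2 .$$
The thread outputs total mass at least $B^k\big(B-s-\sum_{i>s}q_i(S_i)\big)$ during $I$. The average of this quantity over $s\in[B]$ is at least
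$$B^k\Big(\frac{B-1}2-4\bar\delta-2h-2\Big)=|I|\Big(\frac12-\frac5{2B}\Big)-\frac4B|I|\bar\delta-2hB^k .$$

Finally, sum over all epochs and all $k$. By (2), $|I|\bar\delta=\Phi(I)-\sum_i\Phi(J_i)$. The epochs at level $k$ are the blocks at level $k+1$, so these terms telescope to at most $\eta n$. By Lemma 2, the terms $hB^k$ sum to at most $2\eta n/B$. Dividing by the number of levels $D$, we obtain
$$\sum_\tau|a_\tau|\ge n\Big(\frac12-\frac5{2B}-\frac{8\eta}{BD}\Big)\ge n\Big(\frac12-\frac5{64}-\frac18\Big)\ge\frac n4 .\qquad\square$$

### Arbitrary Measurable Loss Functions

Lemma 4 holds for every input sequence, including one that we choose in part ourselves. Whenever Algorithm 1 offers too little mass, we can feed it zero losses until it recovers.

---
**Algorithm 2: Padded Multiscale Dropping$(T,B)$**

Let $n$ be the power of two in $[8T,16T)$. If $n<B$, play $\mu$ in every round. Otherwise start Algorithm 1 with parameters $(n,B)$, and for $t=1,\dots,T$:

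1. While its current output $a$ has $|a|<1/8$, feed it the zero function.
2. Play $p_t=a/|a|$ and observe $l_t$.
3. Feed it the function $l_t/(8|a|)$.

---

**Theorem 5.** *There is a universal constant $C$ with the following property. On any probability space, for any measurable losses $l_1,\dots,l_T:\mathcal C\to[0,1]$ and any power of two $B\ge32$, Algorithm 2 satisfies*
$$R_T^M\le C\,\frac{T\ln B}{\ln T}\Big(1+\frac{\ln M}{B}\Big)\qquad\text{for all }M\ge2 .$$
*In particular, $B=32$ gives $R_T^{\rm sim}=O(T/\ln T)$. Taking $B$ to be the least power of two that is at least $\max\{32,\ln M\}$ gives*
$$R_T^M=O\Big(\frac{T\ln(1+\ln M)}{\ln T}\Big).$$

*Proof.* If $n<B$, the claim follows from $R_T^M\le T$. Assume $n\ge B$.

Every function fed to Algorithm 1 takes values in $[0,1]$. Suppose that its $n$ steps were used up before $T$ real rounds had been played. Its total mass would then be less than $T+n/8\le n/4$, contradicting Lemma 4. So Algorithm 2 is well defined. After round $T$, complete the run with zero losses.

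Steps with zero loss contribute no regret. At a real round, the function $f=l_t/(8|a|)$ satisfies
$$\int(l_t-Fl_t)\,dp_t=8\int a\,(f-Ff)\,d\mu .$$
By Lemma 3, $R_T^M\le(128T/D)(258+64\ln M/B)$. Since $n\ge B$, we have $D\ge\frac12\log_Bn\ge\ln T/(2\ln B)$, and the bound follows. □

**Remark 1.** *The guarantee holds for each loss sequence, so it covers adversaries who see $p_t$ before choosing $l_t$. On $N$ experts, $M=N$ gives swap regret $\epsilon T$ after $(\log N)^{O(1/\epsilon)}$ rounds. This recovers the experts bound of Dagan et al. (2024) and Peng and Rubinstein (2024), up to the constant in the exponent. Our constants are large, and we have not tried to optimize them.*

We now show that the dependence on both $T$ and $M$ is optimal.

**Theorem 6.** *Let $\mathcal C=[0,1)$ with Lebesgue measure. There is a universal $c>0$ such that, for all $T\ge2$ and $M\ge2$, some distribution over sequences of piecewise constant losses forces every learner to have*
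$$\mathbf E\,R_T^M\ge c\,T\min\Big\{1,\frac{\ln(1+\ln M)}{\ln T}\Big\}.$$
*Some such distribution also forces $\mathbf E\,R_T^{\rm sim}\ge cT/\ln T$, using only swaps between intervals of equal length.*

*Proof.* We construct a finite problem and identify its actions with equal subintervals of $[0,1)$. A map on the finite set becomes the kernel that sends each subinterval to the uniform distribution on its image. This preserves regret and congestion.

*The losses.* Fix an integer $b\ge2$ and take a complete $b$-ary tree of depth $r=\lceil\log_bT\rceil$. Number its leaves from left to right, and identify round $t$ with leaf $t$. The actions are the pairs $(v,u)$, where $v$ is a node and $u\in[4]^{b+1}$. Each node has an independent uniform secret string $\xi_v\in[4]^{b+1}$. Let $\lambda(v,u)$ be the length of the longest common prefix of $u$ and $\xi_v$.

Each node has a *phase* $j_t(v)$, which is nondecreasing in $t$. For an internal node, the phase is $0$ before $t$ enters its subtree, $j$ while $t$ lies in the subtree of its $j$-th child, and $b+1$ afterwards. For a leaf, $j_t(v)=\mathbf I[t\ge v]$. With $\mathrm{dist}$ denoting distance in the tree, set
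$$l_t(v,u)=\frac{\mathrm{dist}(v,t)+2\,\mathbf I[\lambda(v,u)<j_t(v)]}{2r+2}\in[0,1].$$
Call an action *penalized* when this indicator is 1. The action $(v,\xi_v)$ is never penalized.

*The deviation.* Let $F(v,u)=(v',\xi_{v'})$, where $v'$ is chosen as follows. If $v$ is internal and $1\le\lambda(v,u)\le b$, then $v'$ is child number $\lambda(v,u)$ of $v$. Otherwise $v'$ is the parent of $v$, the root being its own parent. Each $v'$ arises from at most $b+1$ nodes, so $F$ has congestion at most $M_b=(b+1)4^{b+1}$.

*The gain.* Call $(v,u)$ *lucky* in round $t$ if $v$ is internal and $\lambda(v,u)>j_t(v)$, or if $v=t$ and $\lambda(v,u)\ge1$. Measure gains in units of $1/(2r+2)$. Applying $F$ always gains at least $-1$. For an action that is not lucky it gains at least $1$, because one of the following holds.

- The action is penalized, and the gain is at least $2-1$.
- The node $v$ is internal and $\lambda(v,u)=j_t(v)$. Then $v'$ is one step closer to $t$.
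- The node $v$ is a leaf other than $t$. Again $v'$ is one step closer to $t$.

Being lucky requires a match with a secret symbol that has not influenced $l_1,\dots,l_{t-1}$. For an internal node this is symbol $j_t(v)+1$ of $\xi_v$, and for the leaf $t$ it is the first symbol of $\xi_t$. Given the past and $p_t$, each action is therefore lucky with probability at most $1/4$. The expected gain per round is at least half a unit, so
$$\mathbf E\,R_T(F)\ge\frac T{4r+4}\ge\frac T{12}\min\Big\{1,\frac{\ln b}{\ln T}\Big\}. \tag{7}$$

If $M\ge M_2=192$, choose the largest $b$ with $M_b\le M$. Then $b=\Theta(\ln M)$, and (7) is the first claim.

For the second claim, take $b=2$ and consider the arcs $x\to F(x)$ with $x\ne F(x)$. Each arc shares an endpoint with at most 384 others. Greedy coloring splits the arcs into at most 385 classes of pairwise disjoint arcs. Each class is a simultaneous swap, and their regrets sum to $R_T(F)$. Hence $R_T^{\rm sim}\ge R_T(F)/385$. Since $R_T^M\ge R_T^{\rm sim}$, this also proves the first claim for $2\le M<192$. □

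**Remark 2.** *The proof needs only a partition into cells of equal measure. Together with the trivial bound $R_T^M\le T$, Theorems 5 and 6 therefore give the same minimax rates on every atomless probability space.*

## Bandit Feedback

Suppose now that the learner draws $x_t\sim p_t$ and sees only $l_t(x_t)$. Then no assumption-free guarantee is possible. A learner who keeps trying new actions cannot tell good ones from bad ones. A learner who returns to known actions occupies so little volume that its mass can be moved to a small hidden set.

**Theorem 7.** *For every $T$ there is a random piecewise constant function $l:[0,1)\to[0,1]$ such that, if $l_t=l$ in all rounds, every bandit learner has $\mathbf E\,R_T^{\rm sim}\ge T/10$.*

*Proof.* Let $m=4T^2$ and divide the interval into $2m+T$ equal cells. Uniformly at random, give loss $1$ to $m$ cells, loss $1/2$ to $m$ cells, and loss $0$ to $T$ cells. Let $V_t$ be the union of the cells sampled before round $t$, and put $U=\sum_tp_t(V_t)$.

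Given any history, an unsampled cell has loss $1$ with probability at least $(m-T)/(2m+T)\ge1/3$. Matching the cells of loss $1$ to those of loss $1/2$ shows that
$$6\,\mathbf E\,R_T^{\rm sim}\ge T-\mathbf EU .$$

An unsampled cell has loss $0$ with conditional probability at most $T/(2m)$. So with probability at least $7/8$, no such cell is ever sampled. In that case, match the sampled cells to distinct cells of loss $0$. This gains at least $U/2$. Since $R_T^{\rm sim}\ge0$ and $U\le T$,
$$2\,\mathbf E\,R_T^{\rm sim}\ge\mathbf EU-T/8 .$$
Adding the two inequalities gives $\mathbf E\,R_T^{\rm sim}\ge7T/64\ge T/10$. □

## Applications

### Correlated Equilibria

In pricing games and auctions, a player's loss jumps at the other players' actions. Whether the losses are dispersed then depends on how those players behave. Theorem 5 does not need this to be checked.

Consider a game with finitely many players. Player $i$ has an action space $(\mathcal C_i,\mu_i)$ and a jointly measurable loss $s_i$ with values in $[0,1]$.

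**Definition 3.** *A distribution $Q$ over action profiles is an $(\epsilon,M)$-correlated equilibrium if, for every player $i$ and every deviation $F$ on $\mathcal C_i$ of congestion at most $M$,*
$$\mathbf E_{x\sim Q}\,s_i(x)\le\mathbf E_{x\sim Q,\;y\sim F(x_i,\cdot)}\,s_i(y,x_{-i})+\epsilon .$$

**Theorem 8.** *Let $0<\epsilon<1$. Suppose that each player runs Algorithm 2, tuned to $M$, on its expected loss against the other players' current distributions. For a horizon $T=(1+\ln M)^{O(1/\epsilon)}$, the distribution $Q=\frac1T\sum_t\bigotimes_ip_t^i$ is an $(\epsilon,M)$-correlated equilibrium. The implied constant is universal.*

*Proof.* The loss $l_t^i(y)=\mathbf E_{x_{-i}\sim p_t^{-i}}\,s_i(y,x_{-i})$ is measurable. By Fubini's theorem, player $i$'s gain from $F$ under $Q$ equals its regret against $F$ divided by $T$. Theorem 5 makes this at most $\epsilon$. □

For prices in $[0,1]$, the case $M=2$ already includes every proportional discount of at most one half. For every $\delta>0$, it also includes lowering all prices above $\delta$ by $\delta$.

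Some restriction on the deviations is necessary. Suppose that two players each name a number in $(0,1)$, the lower number incurs loss $1$, and ties split this loss. Under any joint distribution, some player has expected loss at least $1/2$. That player can bring its loss arbitrarily close to $0$ by always naming a number near $1$.

### Data-driven Hyperparameter Tuning

In online algorithm configuration, the learner chooses a parameter $x$ from a cube in $\mathbb R^d$ and receives the utility $u_t(x)\in[0,W]$ of the resulting algorithm on the $t$-th instance. The regret bounds of Balcan, Dick, and Vitercik (2018) and Sharma (2024) require these utility functions to be dispersed.

Applying Theorem 5 to $l_t=1-u_t/W$ gives simultaneous internal regret $O(WT/\log T)$ on worst-case instances, with no dependence on $d$ or on the number of discontinuities. This applies, for example, to the greedy knapsack family of Gupta and Roughgarden (2016), which ranks items by $v_i/w_i^x$. The weights and values may be chosen adversarially, provided that the total value is at most $W$.

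## Conclusion

Any number of disjoint equal-volume swaps can be controlled at once, on any probability space and for any bounded measurable losses. The optimal regret is $\Theta(T/\log T)$, and allowing deviations to compress volume by a large factor $M$ costs a factor of order $\log\log M$. We have not determined the leading constants or the rates for $1<M<2$. It also remains open whether one algorithm can attain the optimal rate for all $M$ at the same time.

## References

Balcan, M.-F.; Dick, T.; and Vitercik, E. 2018. Dispersion for data-driven algorithm design, online learning, and private optimization. In *FOCS*.

Blum, A.; and Mansour, Y. 2007. From external to internal regret. *Journal of Machine Learning Research*, 8.

Borodin, A.; Linial, N.; and Saks, M. 1992. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4).

Bowling, M.; and Zinkevich, M. 2012. On local regret. In *ICML*.

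Cesa-Bianchi, N.; and Lugosi, G. 2003. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51(3).

Chaudhuri, K.; Freund, Y.; and Hsu, D. 2009. A parameter-free hedging algorithm. In *NeurIPS*.

Dagan, Y.; Daskalakis, C.; Fishelson, M.; and Golowich, N. 2024. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*. arXiv:2310.19786.

Daskalakis, C.; Golowich, N.; Haghtalab, N.; and Shetty, A. 2024. Smooth Nash equilibria: Algorithms and complexity. In *ITCS*. arXiv:2309.12226.

Fishelson, M.; Golowich, N.; Mohri, M.; and Schneider, J. 2025. High-dimensional calibration from swap regret. In *NeurIPS*.

Greenwald, A.; and Jafari, A. 2003. A general class of no-regret learning algorithms and game-theoretic equilibria. In *COLT*.

Gupta, R.; and Roughgarden, T. 2016. A PAC approach to application-specific algorithm selection. In *ITCS*.

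Hait, S.; Li, P.; Luo, H.; and Zhang, M. 2025. Comparator-adaptive Φ-regret: Improved bounds, simpler algorithms, and applications to games. arXiv:2505.17277.

Littlestone, N.; and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation*, 108(2).

Lu, Z.; Sun, Y. J.; and Zhang, Z. 2025. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543.

Negrea, J.; Bilodeau, B.; Campolongo, N.; Orabona, F.; and Roy, D. M. 2021. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In *NeurIPS*.

Peng, B.; and Rubinstein, A. 2024. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*. arXiv:2310.19647.

Sharma, D. 2024. No internal regret with non-convex loss functions. In *AAAI*.

Stoltz, G.; and Lugosi, G. 2007. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59(1).
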